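# Exact Bayes Error Asymptotics in Singular Quantum Source Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A known source configuration is tested, using $n$ photons, against a prior over richer configurations that include it. We ask how often the best decision is wrong when false alarms and misses both count. For a finite-rank null state, a compact real-analytic alternative, and a continuous positive prior, we determine this Helstrom error up to a factor $1+o(1)$. The formula treats two signals differently: probability leaking out of the null support, and displacement within that support. The error has order $n^{-\lambda}(\log n)^{\kappa}(\log\log n)^j$. Here $\lambda$ is a real log canonical threshold, but $\kappa$ and $j$ are not determined by $\lambda$ and its multiplicity. Receivers acting on preassigned blocks of $o(n/\log n)$ photons gain nothing asymptotically over two-stage single-photon detection, while blocks much larger than $n/\log n$ reach the Helstrom limit. For one versus two sources with a Gaussian point-spread function and a known primary, aligned spatial-mode demultiplexing (SPADE) reaches that limit, including its constant. Direct imaging loses a factor of order $(\log n)^{3/2}$. For a third source near a known equal binary, the error has order $n^{-3/4}(\log n)^{1/4}$ if that source is incoherent, and $n^{-1/2}\log\log n$ if it is coherent with one member.

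## I. Introduction

A search for a faint companion ends in a decision, and the decision can fail in two ways: by reporting a source that is absent, or by overlooking one that is present. For a companion of specified brightness and position, both errors can be made exponentially small. The optimal exponents, and the role of SPADE in reaching them, are well understood [1–3].

An unspecified companion may be arbitrarily faint or arbitrarily close. Kariya [4] analyzed this case with singular learning theory [5]. At a fixed false-alarm level and for a smooth positive prior, he found a prior-averaged miss probability of order $n^{-\lambda}(\log n)^{m-1}$. The pole data $(\lambda,m)$ are $(1/2,1)$ for aligned SPADE and $(1/2,2)$ for direct imaging. He also showed that a sorter with offset $\theta$ is blind to a companion at $2\theta$.

A test at a fixed level keeps raising false alarms however many photons are collected. The rule that selects the more probable model does not. What is the error probability of that rule, and how small can a quantum receiver make it? The pole data turn out to be insufficient. A photon in a mode forbidden by the null is conclusive at every level, whereas a change in allowed count rates must clear a threshold that rises as the level falls. The pole data do not record how a singularity is divided between these two signals.

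The closest classical result is that of Rubin and Sethuraman [6], revisited in Ref. [7]. In regular models they located the Bayes decision boundary at distance of order $\sqrt{\log n/n}$ from the null. The closest quantum idea is due to Nagaoka and Hayashi; see Ref. [8]. In large-deviation estimation, measurements on blocks of fixed size are governed by the symmetric logarithmic derivative (SLD) information, and unrestricted ones by the Kubo–Mori information.

More recently, Fei *et al.* [9] obtained Helstrom asymptotics for symmetric regions of qubit states. Optimal errors for two fixed states are now known up to constant factors [10,11]. Efficiency of quantum tests at a fixed level is studied in Ref. [12], and estimation in singular quantum models under a fixed measurement in Ref. [13]. We know of no previous determination of the Bayes error for general singular or support-changing quantum models.

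**Contributions and scope.** Throughout, the null state is known and has finite rank.

First, we find the limiting power envelope at every level that tends to zero subexponentially. One test attains it against all alternatives simultaneously.

Second, for analytic alternatives with continuous positive priors, we obtain asymptotic equivalents of the optimal averaged miss probability and of the Bayes error. For the Bayes error, the passage from SLD to Kubo–Mori performance occurs at block size $n/\log n$. Block sizes of exactly that order are not treated.

Third, we evaluate the constants for Gaussian point sources. The examples exhibit fractional and iterated logarithms, a collective advantage, and the exact cost of the blind branch of Ref. [4].

## II. Problem setup and local information measures

Let $\rho_0=\sum_i p_i|i\rangle\langle i|$ be a finite-rank state on a separable Hilbert space, with all $p_i>0$ and support projector $P$. For any state $\rho$, define its leakage and its displacement by

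$$
\ell=1-\operatorname{Tr}P\rho,\qquad \Delta=P\rho P-(1-\ell)\rho_0 . \tag{1}
$$

Both vanish exactly when $\rho=\rho_0$. The traceless matrix $\Delta$ has two natural squared lengths,

$$
Q_{\rm K}=\frac12\sum_{i,j}|\Delta_{ij}|^2\,\frac{\log p_i-\log p_j}{p_i-p_j},
\qquad
Q_{\rm S}=\sum_{i,j}\frac{|\Delta_{ij}|^2}{p_i+p_j}. \tag{2}
$$

The first quotient is read as $1/p_i$ when $p_i=p_j$. These are one half of the Kubo–Mori and SLD quadratic forms, and $Q_{\rm S}\le Q_{\rm K}$. For a pure null, both are identically zero.

An *analytic alternative* is a measurable family of states $\rho_w$, $w\in W$, with a prior density $\phi$, satisfying the following conditions.

1. The set $W$ is compact, equals the closure of its interior, and is defined by finitely many real-analytic inequalities in a connected open set $\Omega\subset\mathbb R^d$.
2. The entries of $P\rho_wP$ extend real-analytically to $\Omega$.
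3. The set $W_0=\{w:\rho_w=\rho_0\}$ is nonempty and has Lebesgue measure zero.
4. The density $\phi$ is continuous and strictly positive on $W$.

Neither identifiability nor constant rank is assumed.

## III. Error criteria, receiver classes, and pole data

A test is an operator $0\le T\le1$ on $n$ copies, representing rejection of the null. Its errors are

$$
\alpha(T)=\operatorname{Tr}T\rho_0^{\otimes n},\qquad
\beta(T,\rho)=\operatorname{Tr}(1-T)\rho^{\otimes n},\qquad
\bar\beta(T)=\int_W\beta(T,\rho_w)\,\phi\,dw .
$$

We say that $T$ has *depth* $b$ if, for some partition of the copies into blocks of size at most $b$, it is a weak limit of finite sums of tensor products of positive block operators. This includes every protocol that measures those blocks separately, with arbitrary classical feedback. Depth $n$ imposes no restriction.

For a given sequence of depths $b_n$, put

$$
\bar\beta_n^*(\alpha)=\inf_{\alpha(T)\le\alpha}\bar\beta(T),
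\qquad
E_n=\inf_T\,[\alpha(T)+\bar\beta(T)] . \tag{3}
$$

The Bayes error at equal prior odds is $E_n/2$. At depth $n$, Helstrom's formula gives

$$
E_n=1-\frac12\Big\|\rho_0^{\otimes n}-\int_W\rho_w^{\otimes n}\phi\,dw\Big\|_1 .
$$

We consider levels $e^{-L_n}$ with $L_n\to\infty$ and $L_n/n\to0$, in two regimes:

- **(K)** $b_nL_n/n\to\infty$, and $Q=Q_{\rm K}$. This includes unrestricted receivers.
- **(S)** $b_nL_n/n\to0$, and $Q=Q_{\rm S}$. This includes single-photon receivers.

Finally, let $-\lambda$ be the largest pole of $\int_W(\ell+Q)^z\,dw$, and let $m$ be its order. By Ref. [5, Theorem 7.1], $\lambda$ is a positive rational number and

$$
\operatorname{vol}\{w\in W:\ell+Q\le u\}\asymp u^\lambda(\log 1/u)^{m-1}\qquad(u\to0). \tag{4}
$$

The two choices of $Q$ are comparable and give the same $(\lambda,m)$. We write $\asymp$ for equality up to positive constants, and $\sim$ when the ratio tends to one.

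## IV. Main results

### A. General case: the power envelope and the Bayes error

The first result requires no model for the alternative.

**Theorem 1.** *Let $\rho_0$ have finite rank, let $L_n\to\infty$ with $L_n=o(n)$, and assume regime (K) or (S). For each $\eta\in(0,1)$ there is $c>0$ such that the following statements hold for all large $n$.*

*(a) Every test of depth $b_n$ and level $e^{-L_n}$ satisfies*

$$
\beta(T,\rho)\ge(1-\ell)^n-e^{-cL_n}
$$

*for every state $\rho$ with $nQ\le(1-\eta)L_n$.*

*(b) There is a two-stage measurement protocol of depth $b_n$ and level $e^{-L_n}$ with $\beta(T,\rho)\le(1-\ell)^n$ for every state $\rho$, and*

$$
\beta(T,\rho)\le(1-\ell)^ne^{-cnQ}\qquad\text{whenever } nQ\ge(1+\eta)L_n .
$$

Displacement is therefore invisible below a sharp threshold and decisive above it. Below the threshold, a receiver can do essentially no better than wait for a leaked photon. In particular, the coherences $P\rho(1-P)$ give no further help. Appendices A and B prove the two parts.

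Averaging over a prior leads to

$$
I_n(L)=\int_W \mathbf 1\{nQ(w)\le L\}\;e^{-n\ell(w)}\,\phi(w)\,dw . \tag{5}
$$

**Theorem 2.** *Under the assumptions of Theorem 1, every analytic alternative satisfies*

$$
\bar\beta_n^*(e^{-L_n})\sim I_n(L_n). \tag{6}
$$

*A single sequence of two-stage protocols, depending only on $\rho_0$, $(L_n)$ and $(b_n)$, attains Eq. (6) for all analytic alternatives.*

**Theorem 3.** *Consider an analytic alternative to a finite-rank null. Suppose either that $b_n\log n/n\to\infty$, with $Q=Q_{\rm K}$, or that $b_n\log n/n\to0$, with $Q=Q_{\rm S}$. Then*

$$
\boxed{\,E_n\sim\int_W \mathbf 1\{nQ(w)\le\lambda\log n\}\;e^{-n\ell(w)}\,\phi(w)\,dw\,}. \tag{7}
$$

*Moreover, there are a rational $\kappa\in[m-1,\,m-1+\lambda]$ and an integer $j\ge0$, the same in both regimes, such that*

$$
E_n\asymp n^{-\lambda}(\log n)^\kappa(\log\log n)^j . \tag{8}
$$

*A pure null has $(\kappa,j)=(m-1,0)$. A model with $\ell\equiv0$ has $(\kappa,j)=(m-1+\lambda,0)$.*

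The proofs are in Appendices C and D. Commuting states are allowed, so Eq. (7) also gives the error of the Bayes-factor rule for a fixed receiver with finitely many outcomes, whenever its outcome probabilities form an analytic alternative.

As a check, suppose that $\ell\equiv0$, that $W_0$ is a single interior point $w_0$, and that $Q$ has a nonsingular Hessian $H$ there. Then Eq. (7) becomes

$$
E_n\sim\frac{\pi^{d/2}\,\phi(w_0)}{\Gamma(1+d/2)\sqrt{\det H}}\left(\frac{d\log n}{n}\right)^{d/2}.
$$

This has the Rubin–Sethuraman order, with the Kubo–Mori or SLD matrix in place of the Fisher matrix.

### B. One versus two sources: exact optimality of SPADE and the cost of the blind branch

Let $\psi_s(x)=(2\pi\sigma^2)^{-1/4}e^{-(x-s)^2/4\sigma^2}$. In all the examples, $W=[0,\epsilon_*]\times[-s_*,s_*]$ with $0<\epsilon_*\le1$, and $\phi$ is continuous and positive. The model of Ref. [4] is

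$$
\rho_0=|\psi_0\rangle\langle\psi_0|,\qquad
\rho_{\epsilon,s}=(1-\epsilon)\rho_0+\epsilon|\psi_s\rangle\langle\psi_s| .
$$

Theorem 3 gives the Helstrom limit

$$
E_n\sim2\sigma\sqrt{\frac\pi n}\int_0^{\epsilon_*}\frac{\phi(\epsilon,0)}{\sqrt\epsilon}\,d\epsilon . \tag{9}
$$

Aligned SPADE attains it by rejecting as soon as a photon appears outside the fundamental mode.

Now consider direct imaging (DI), and full Hermite–Gaussian mode counting about a known fixed offset $\theta$ with $0<2|\theta|<s_*$. These receivers have infinitely many outcomes, so Appendix E treats them directly. With the optimal decision rule for each,

$$
E_n^{\rm DI}\sim\sigma\,\phi(0,0)\,\frac{(\log n)^{3/2}}{\sqrt n},
\qquad
E_n^{\theta}\sim\sigma\,[\phi(0,0)+\phi(0,2\theta)]\,\frac{(\log n)^{3/2}}{\sqrt n}. \tag{10}
$$

The advantage of aligned SPADE over direct imaging is thus of order $(\log n)^{3/2}$. The difference in multiplicities accounts for only one power of $\log n$. For a flat prior on this window, the blind branch makes the offset sorter asymptotically exactly twice as error-prone as direct imaging, however small the fixed offset.

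### C. Two versus three sources: fractional and iterated logarithms

Let the null be a known equal binary at $\pm s_0$, with $0<s_0<s_*$:

$$
\rho_0=\tfrac12|\psi_{s_0}\rangle\langle\psi_{s_0}|+\tfrac12|\psi_{-s_0}\rangle\langle\psi_{-s_0}| .
$$

Define

$$
r=e^{-s_0^2/2\sigma^2},\qquad
\gamma=\frac1{4\sigma^2}\left[1-\frac{s_0^2/\sigma^2}{e^{s_0^2/\sigma^2}-1}\right],\qquad
\Phi_0=\phi(0,s_0)+\phi(0,-s_0).
$$

For an incoherent third source, $\rho_{\epsilon,s}=(1-\epsilon)\rho_0+\epsilon|\psi_s\rangle\langle\psi_s|$, the pole data are $(3/4,1)$ and

$$
E_n\sim2\Phi_0\sqrt{\frac\pi\gamma}\left(\frac{3}{4q_0}\right)^{1/4}\frac{(\log n)^{1/4}}{n^{3/4}},
\qquad
q_0=\frac{1-r^2}{2}\times
\begin{cases}\operatorname{artanh}(r)/r,&\text{(K)},\\ 1,&\text{(S)}.\end{cases} \tag{11}
$$

The exponent $\kappa=1/4$ lies strictly inside the interval of Theorem 3. Collective detection lowers the limiting error by the factor $[\operatorname{artanh}(r)/r]^{1/4}>1$. This factor grows without bound, though slowly, as $s_0\to0$.

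Suppose instead that the third source has amplitude $\epsilon$ and is coherent with one member of the binary:

$$
\rho_{\epsilon,s}=\frac{|\psi_{-s_0}\rangle\langle\psi_{-s_0}|+|\chi\rangle\langle\chi|}{1+\|\chi\|^2},
\qquad \chi=\psi_{s_0}+\epsilon\psi_s .
$$

The pole data are then $(1/2,1)$, and in both regimes

$$
E_n\sim\Phi_0\sqrt{\frac{\pi}{2\gamma}}\;\frac{\log\log n}{\sqrt n}. \tag{12}
$$

Three problems with identical pole data therefore have three different error laws.

| Problem | $(\lambda,m)$ | Order of $E_n$ |
|---|---|---|
| One versus two incoherent sources | $(1/2,1)$ | $n^{-1/2}$ |
| Binary versus binary with a coherent companion | $(1/2,1)$ | $n^{-1/2}\log\log n$ |
| Regular one-parameter model without leakage | $(1/2,1)$ | $n^{-1/2}\sqrt{\log n}$ |

## V. Conclusion

For a known finite-rank null and an analytic alternative, the Bayes error depends on two resolution scales. Leakage is resolved at $1/n$, and squared displacement within the support at $\lambda\log n/n$. The pole data merge these scales, which is why they fix the power of $n$ but not the logarithms. Collective measurements improve only the response to displacement, and they do so only when the blocks contain at least of order $n/\log n$ photons.

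Several questions remain. We have not found the interpolating constant at depth proportional to $n/\log n$, and we have not treated nulls with unknown positions or infinite rank. The results are also purely asymptotic. Convergence can be slow, especially in Eq. (12), so finite-photon comparisons need separate calculations.

## Appendix A: The converse bound

If $\rho_0$ is pure, Sec. A1 is trivial. In Appendices A and B, $|\Delta|=Q(\Delta)^{1/2}$ is a norm on the traceless Hermitian matrices supported on $P$, and $L=L_n$.

For $\xi=\rho_0+\Delta$, let $D_a=(a-1)^{-1}\log\operatorname{Tr}\xi^a\rho_0^{1-a}$. The logarithm is analytic in $(a,\Delta)$ near $(1,0)$ and vanishes at $a=1$, so $D_a$ is analytic there too. For each $a$, its constant and linear terms in $\Delta$ vanish, because $\operatorname{Tr}\Delta=0$. At $a=1$ it is the relative entropy, whose quadratic term is $Q_{\rm K}$. Hence

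$$
D_a=Q_{\rm K}(\Delta)\,[1+O(|a-1|+|\Delta|)]. \tag{A1}
$$

### 1. Alternatives inside the null support

We show that there is $a\in(1,2]$ such that, for large $n$, every depth-$b_n$ test and every state $\xi=\rho_0+\Delta$ with $nQ\le L$ satisfy

$$
(\operatorname{Tr}T\xi^{\otimes n})^a\le\alpha(T)^{a-1}\exp[(a-1)(1+\eta/4)\,nQ]. \tag{A2}
$$

Compression by $P^{\otimes n}$ preserves depth, so we work on the support.

In regime (K) we follow the strong-converse method of Ref. [14]. For $1<a\le2$, the quantity $\operatorname{Tr}\omega^a\tau^{1-a}$ cannot increase when both states are measured [15]. Applied to $\{T,1-T\}$, this gives

$$
(\operatorname{Tr}T\xi^{\otimes n})^a\le\alpha(T)^{a-1}e^{(a-1)nD_a}.
$$

Equation (A1), with $a$ close to one, yields Eq. (A2).

In regime (S), consider one block of $k\le b_n$ copies. Put $\tau=\rho_0^{\otimes k}$, $\omega=\xi^{\otimes k}$, $X=\rho_0^{-1/2}\Delta\rho_0^{-1/2}$ and $\delta=\|X\|$. Then $\delta^2\asymp Q_{\rm S}$, so $b_n\delta^2\to0$ uniformly. For a nonzero block operator $M\ge0$, set

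$$
t=\frac{\operatorname{Tr}M(\omega-\tau)}{\operatorname{Tr}M\tau}\ge-1 .
$$

For $1<a\le2$,

$$
(1+t)^a\le1+at+\tfrac12a(a-1)t^2+|t|^3 . \tag{A3}
$$

For $t\ge0$ this holds because the third derivative is nonpositive. For $t=-u\in[-1,0]$, the coefficients of $u^i$, $i\ge2$, in the binomial series are nonnegative and sum to $a-1\le1$, so the terms with $i\ge3$ total at most $u^3$.

*The quadratic term.* Let $S$ solve $S\rho_0+\rho_0S=2\Delta$. Then

$$
\operatorname{Tr}\rho_0S=0,\qquad \operatorname{Tr}\rho_0S^2=\operatorname{Tr}\Delta S=2Q_{\rm S}. \tag{A4}
$$

Let $R$ collect the terms of $(\rho_0+\Delta)^{\otimes k}$ containing at least two factors $\Delta$. Put $G=\sum_{i=1}^kS^{(i)}+R\tau^{-1}$. Then $G\tau+\tau G^\dagger=2(\omega-\tau)$, and Cauchy–Schwarz gives

$$
t^2\operatorname{Tr}M\tau\le\operatorname{Tr}MG\tau G^\dagger .
$$

Write $x=\operatorname{Tr}\Delta\rho_0^{-1}\Delta\le\delta^2$. Cross terms in $\operatorname{Tr}R\tau^{-1}R$ contain a factor $\operatorname{Tr}\Delta=0$, so this trace equals $(1+x)^k-1-kx=O(k^2\delta^4)$. The triangle inequality for $\|G\tau^{1/2}\|_2$ now gives

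$$
\operatorname{Tr}G\tau G^\dagger\le2kQ_{\rm S}+O((k\delta^2)^{3/2}).
$$

*The cubic term.* The number $t$ is the mean of $Z=(1+X)^{\otimes k}-1$ in the state proportional to $\tau^{1/2}M\tau^{1/2}$. By Jensen's inequality,

$$
|t|^3\operatorname{Tr}M\tau\le\operatorname{Tr}M\tau^{1/2}|Z|^3\tau^{1/2}.
$$

Since $\operatorname{Tr}\rho_0X=0$, the moments $\mu_i=\operatorname{Tr}\rho_0(1+X)^i$ satisfy $\mu_1=1$ and $\mu_i=1+O(\delta^2)$. Expanding each $\mu_i^k$ to first order,

$$
\operatorname{Tr}\tau Z^4=\mu_4^k-4\mu_3^k+6\mu_2^k-3=k\operatorname{Tr}\rho_0X^4+O(k^2\delta^4)=O(k^2\delta^4).
$$

Thus $\operatorname{Tr}\tau|Z|^3=O((k\delta^2)^{3/2})$.

*Combining blocks.* Define

$$
Y=\tau+a(\omega-\tau)+\tfrac12a(a-1)G\tau G^\dagger+\tau^{1/2}|Z|^3\tau^{1/2}.
$$

We have proved that, for every $M\ge0$,

$$
\operatorname{Tr}M\omega\le(\operatorname{Tr}M\tau)^{1-1/a}(\operatorname{Tr}MY)^{1/a}, \tag{A5}
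$$

with $Y\ge0$ and $\operatorname{Tr}Y\le1+a(a-1)kQ_{\rm S}[1+o(1)]$.

Inequality (A5) multiplies over tensor products of block operators. It passes to sums of such products by Hölder's inequality, and then to limits. For a test $T\le1$, the last trace is at most the product of the block traces $\operatorname{Tr}Y$, hence at most $\exp\{a(a-1)nQ_{\rm S}[1+o(1)]\}$. Any $a\in(1,1+\eta/4)$ gives Eq. (A2).

### 2. Alternatives with leakage

Let $\rho$ satisfy $nQ\le(1-\eta)L$. If $\ell>\eta/4$, the bound in Theorem 1(a) is nonpositive for large $n$, since $L=o(n)$.

Otherwise, the state $\xi=P\rho P/(1-\ell)$ has displacement $\Delta/(1-\ell)$ and satisfies $nQ(\xi)\le(1-\eta/2)L$. Equation (A2) gives

$$
y:=\operatorname{Tr}T\xi^{\otimes n}\le e^{-(1-1/a)\eta L/4}.
$$

Put $\Pi=P^{\otimes n}$ and $p=(1-\ell)^n$. Inserting $1=\Pi+(1-\Pi)$ between the two factors in $\|T^{1/2}(\rho^{\otimes n})^{1/2}\|_2$ gives

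$$
\sqrt{\operatorname{Tr}T\rho^{\otimes n}}\le\sqrt{py}+\sqrt{1-p}.
$$

Therefore $\beta(T,\rho)\ge p-3\sqrt y$, which proves Theorem 1(a).

## Appendix B: A receiver that is independent of the model

The receiver rejects if any photon is found outside $P$. This check can be absorbed into each block measurement. It causes no false alarms, and it multiplies the miss probability by $(1-\ell)^n$. Conditioning replaces $\Delta$ by $\Delta/(1-\ell)$, which does not decrease $Q$.

For a pure null this completes the construction. Otherwise it suffices to treat states $\xi=\rho_0+\Delta$ on the support. We use a pilot stage, as is customary in quantum estimation [16]. The estimates must be free of prefactors polynomial in $n$, since the level may itself be polynomial.

Fix $h>0$ with $(1-5h)(1+\eta/2)>1$, and let $n'=\lfloor(1-h)n\rfloor$.

### 1. A test for a specified displacement

We claim that there are $\delta_0,c_1>0$ with the following property. For large $n$ and $L/n\le Q(\Delta)\le\delta_0^2$, some test $T_\Delta$ on $n'$ copies, using blocks of size at most $b_n$ that do not depend on $\Delta$, satisfies

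$$
\alpha(T_\Delta)\le e^{-(1-5h)nQ},\qquad \beta(T_\Delta,\rho_0+\Delta)\le e^{-c_1nQ}. \tag{B1}
$$

We take $\delta_0$ small enough that $\rho_0+\Delta\ge\rho_0/2$ throughout this range.

In regime (S), measure the observable $S$ of Eq. (A4) on each copy. Reject if the outcomes sum to at least $2(1-h)n'Q$. Since $\|S\|\le C\sqrt Q$, a small $\delta_0$ ensures

$$
\operatorname{Tr}\rho_0e^S\le1+Qe^{\|S\|}\le e^{(1+h)Q}.
$$

Markov's inequality bounds the false-alarm probability by $e^{-(1-3h)n'Q}$. Under the alternative, the outcomes have mean $2Q$ and range $O(\sqrt Q)$. Hoeffding's inequality then gives the miss bound in Eq. (B1).

In regime (K), use $N=\lceil n'/b_n\rceil$ blocks of size $k=\lfloor n'/N\rfloor$. Then $N=o(L)$ and $Nk\sim n'$. By Eq. (A1), we can choose $a\in(0,1)$ and $\delta_0$ so that $D_a\ge(1-h)Q$.

The inequality of Audenaert *et al.* [17] states that, for $A,B\ge0$ and $F$ the projector onto the positive part of $A-B$,

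$$
\operatorname{Tr}(1-F)A+\operatorname{Tr}FB\le\operatorname{Tr}A^aB^{1-a}.
$$

Take $A=\xi^{\otimes k}$ and $B=e^{(1-2h)kQ}\rho_0^{\otimes k}$. The right side is at most $e^{-(1-a)hkQ}\le1$. Thus the block test $F$ has false-alarm probability at most $e^{-(1-2h)kQ}$ and miss probability at most $e^{-(1-a)hkQ}$.

Reject when at least $(1-h)N$ blocks reject. A union bound over subsets of blocks bounds the two errors by

$$
2^Ne^{-(1-h)(1-2h)NkQ}\qquad\text{and}\qquad2^Ne^{-(1-a)h^2NkQ}.
$$

Since $N=o(L)$ and $L\le nQ$, Eq. (B1) follows.

### 2. Learning the displacement

Measure the first $n-n'$ copies with a fixed finite informationally complete measurement on the support. Linear inversion gives a traceless Hermitian estimate $\hat\Delta$. By Hoeffding's inequality, uniformly in the state,

$$
\Pr(|\hat\Delta-\Delta|>x)\le C_2e^{-c_2nx^2}. \tag{B2}
$$

Accept if $nQ(\hat\Delta)<(1+\eta/2)L$, and reject if $|\hat\Delta|>\delta_0$. Otherwise apply $T_{\hat\Delta}$ to the remaining copies. For large $n$, the false-alarm probability is at most

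$$
C_2e^{-c_2n\delta_0^2}+e^{-(1-5h)(1+\eta/2)L}\le e^{-L}.
$$

Now suppose $Q=Q(\Delta)\ge(1+\eta)L/n$. Choose a small $y\in(0,1)$ with $(1-y)^2(1+\eta)\ge1+\eta/2$. Except with probability $C_2e^{-c_2y^2nQ}$, we have $|\hat\Delta-\Delta|\le y|\Delta|$, and then the pilot stage does not accept.

If the second stage is reached, put $\hat\xi=\rho_0+\hat\Delta\ge\rho_0/2$. Cauchy–Schwarz gives

$$
\beta(T_{\hat\Delta},\xi)^2\le\beta(T_{\hat\Delta},\hat\xi)\,(\operatorname{Tr}\xi\hat\xi^{-1}\xi)^{n'}.
$$

Here $\operatorname{Tr}\xi\hat\xi^{-1}\xi=1+\operatorname{Tr}(\xi-\hat\xi)\hat\xi^{-1}(\xi-\hat\xi)\le1+C_3y^2Q$. Hence

$$
\beta(T_{\hat\Delta},\xi)^2\le\exp\{-[c_1(1-y)^2-C_3y^2]\,nQ\}.
$$

The constants $c_1$ and $C_3$ do not depend on $y$, so the bracket is positive for small $y$. Constant prefactors are absorbed because $nQ\ge L\to\infty$. This proves Theorem 1(b).

## Appendix C: Averaging over a singular prior

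We must show that the prior cannot concentrate in the thin shell $nQ\approx L$, where Theorem 1 gives no sharp information.

**Scaling lemma.** *For an analytic alternative, there are a set $U\subset W$ and constants $A,C,c_0>0$ with the following properties. Almost everywhere on $W\setminus U$, one has $\ell+Q\ge c_0$. For every $t\ge1$ and every bounded measurable $F\ge0$ that is nonincreasing in both arguments,*

$$
\int_UF(\ell/t,Q/t)\,\phi\,dw\le[1+C(t^A-1)]\int_UF(\ell,Q)\,\phi\,dw . \tag{C1}
$$

*Proof.* We use simultaneous resolution of singularities [5,18]. Given finitely many nonzero analytic functions near a point, there is a proper analytic map from a manifold to a neighborhood of that point with two properties. It is an isomorphism away from their zero sets. In suitable coordinates around each point of the manifold, each function and the Jacobian is a monomial times a nonvanishing analytic function.

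Apply this near each point of $W_0$ to $\ell$, $Q$ and the functions defining $W$, omitting any that vanish identically. Each open coordinate orthant maps either into $W$ or into its complement.

By compactness and properness, we obtain finitely many maps $g_i:[0,1]^d\to W$, injective on the open cube, with $g_i(0)\in W_0$. The union $U$ of their images contains a neighborhood of $W_0$ in $W$, up to a null set. This gives $c_0$. With $d\nu_i=x^{\mathbf h_i}dx$ for the Jacobian monomials,

$$
\int_Uf\,\phi\,dw\asymp\sum_i\int f\circ g_i\,d\nu_i\qquad\text{uniformly over } f\ge0. \tag{C2}
$$

Each of $\ell\circ g_i$ and $Q\circ g_i$ is either zero or of the form $u(x)x^{\mathbf k}$, with $u>0$ and $\mathbf k\ne0$. We choose the cubes small enough, before rescaling them, that $|x\cdot\nabla\log u|\le1/2$. The logarithmic derivative of $u(x)x^{\mathbf k}$ along dilations is then at least $1/2$.

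Consequently, the contraction $x\mapsto t^{-2}x$ divides both functions by at least $t$. It multiplies $\nu_i$ by $t^{-2(|\mathbf h_i|+d)}$. Changing variables, with $A=2\max_i(|\mathbf h_i|+d)$, gives

$$
\int F(\ell/t,Q/t)\circ g_i\,d\nu_i\le t^A\int F(\ell,Q)\circ g_i\,d\nu_i . \tag{C3}
$$

Apply Eq. (C2) to the nonnegative difference $F(\ell/t,Q/t)-F(\ell,Q)$, then use Eq. (C3), then Eq. (C2) again. This proves Eq. (C1). ∎

*Proof of Theorem 2.* Put $v=L/n$ and

$$
J(n,v)=\int_U\mathbf 1\{Q\le v\}\,e^{-n\ell}\phi\,dw .
$$

The lemma gives

$$
J(n/t,tv)\le[1+C(t^A-1)]\,J(n,v). \tag{C4}
$$

Since $W$ is the closure of its interior, $J(1,1)>0$. Taking $t=n$ shows that $J(n,v)\ge c'n^{-A}$ for $L\ge1$. Exponentially small terms are therefore negligible, and $I_n(L)\sim J(n,v)$ for $1\le L=o(n)$.

For the upper bound, use the test of Theorem 1(b). Its miss probability is exponentially small almost everywhere outside $U$. On $U$, divide the region $Q>(1+\eta)v$ into shells $iv<Q\le(i+1)v$. The contribution of $U$ is at most

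$$
J(n,(1+\eta)v)+\sum_{i\ge1}e^{-ciL}J(n,(i+1)v)\le[1+O(\eta)+o(1)]\,J(n,v).
$$

Let $\eta=\eta_n\to0$ so slowly that Theorem 1(b) applies with constants $c_n\in(0,1]$ satisfying $c_nL_n\to\infty$ and $c_nn/\log n\to\infty$. The estimates above remain valid, and this choice does not involve the alternative.

For the lower bound, fix $B>0$. On the set where $Q\le(1-\eta)v$ and $n\ell\le B$, Theorem 1(a) gives $\beta\ge[1-o(1)]e^{-n\ell}$ uniformly. The part of $J$ with $n\ell>B$ is at most $e^{-B/2}J(n/2,v)$. By Eq. (C4), every admissible test satisfies

$$
\bar\beta(T)\ge[1-O(\eta)-O(e^{-B/2})-o(1)]\,J(n,v).
$$

Letting $n\to\infty$, then $B\to\infty$ and $\eta\to0$, proves Eq. (6). ∎

## Appendix D: The Bayes error and its logarithmic factors

Let $V(u,v)=\int_U\mathbf 1\{\ell\le u,\,Q\le v\}\phi\,dw$. Then

$$
e^{-1}V(1/n,v)\le J(n,v)\le\sum_{i\ge0}e^{-i}\,V((i+1)/n,v).
$$

The scaling lemma bounds the last sum by a constant times $V(1/n,v)$. Hence, for $1\le L=o(n)$,

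$$
I_n(L)\asymp V(1/n,L/n). \tag{D1}
$$

This volume lies between $V(1/n,1/n)$ and $V(L/n,L/n)$. For $L\asymp\log n$, Eq. (4) therefore gives

$$
n^{-\lambda}(\log n)^{m-1}\lesssim I_n(L)\lesssim n^{-\lambda}(\log n)^{m-1+\lambda}. \tag{D2}
$$

The left side is the true order when $Q\equiv0$, and the right side when $\ell\equiv0$.

*Proof of Eq. (7).* Write $I=I_n(\lambda\log n)$. The level $n^{-(1+\eta)\lambda}$ is $o(I)$ by Eq. (D2). Theorem 2 at that level, together with Eq. (C4), gives $E_n\le[1+O(\eta)+o(1)]I$.

Conversely, a test with $\alpha(T)>n^{-(1-\eta)\lambda}$ has $\alpha(T)>I$ for large $n$. Every other test has $\bar\beta(T)\ge[1-O(\eta)-o(1)]I$, again by Theorem 2 and Eq. (C4). Now let $\eta\to0$. ∎

*Proof of Eq. (8).* Put $\Lambda=\log n$ and $\Lambda'=\log\log n$. In each chart, substitute $y_l=-\log x_l$. The dilation used for Eq. (C3) shows that constant factors in the thresholds, including the nonvanishing analytic factors, change volumes only by bounded factors. By Eq. (D1), $E_n$ is thus comparable to a finite sum of integrals

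$$
\int_{\mathbb R_+^d}\mathbf 1\{\mathbf k\cdot y\ge\Lambda,\ \mathbf k'\cdot y\ge\Lambda-\Lambda'\}\;e^{-(\mathbf h+\mathbf 1)\cdot y}\,dy , \tag{D3}
$$

with integer vectors $\mathbf k,\mathbf k',\mathbf h$. A constraint is absent if the corresponding function vanishes identically.

Regard $\Lambda$ and $\Lambda'$ as independent variables. Consider functions that, on each cone of a finite rational polyhedral subdivision, are finite sums of polynomials times exponentials of rational linear forms. This class is preserved by a convergent integration over one variable. Indeed, subdivide the remaining variables so that the breakpoints, which are rational linear forms, occur in a fixed order. Then evaluate antiderivatives between successive breakpoints. Convergence forces the terms at infinity to vanish.

The integrand of Eq. (D3) belongs to this class as a function of $(y,\Lambda,\Lambda')$. So does the integral, as a function of $(\Lambda,\Lambda')$. The curve $\Lambda'=\log\Lambda$ eventually stays inside one open cone. Along it, the sum of the integrals is a finite linear combination of functions

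$$
n^{-a}(\log n)^\kappa(\log\log n)^j,\qquad a,\kappa\in\mathbb Q,\quad j\in\mathbb Z_{\ge0}.
$$

The sum is positive, so it is asymptotic to its largest nonzero term. Equation (D2) forces $a=\lambda$ and the stated range of $\kappa$. Finally, $Q_{\rm S}\asymp Q_{\rm K}$, so Eq. (C4) gives the same order in both regimes. ∎

## Appendix E: Evaluation for Gaussian sources

We use $\langle\psi_x|\psi_y\rangle=e^{-(x-y)^2/8\sigma^2}$. By Eqs. (4) and (D1), the pole data can be read from $I_n(1)\asymp n^{-\lambda}(\log n)^{m-1}$.

### 1. One versus two sources

Here $Q=0$ and $\ell=\epsilon(1-e^{-s^2/4\sigma^2})\ge c\epsilon s^2$. For $\epsilon>0$, Laplace's method gives

$$
\sqrt n\int e^{-n\ell}\phi\,ds\to2\sigma\sqrt{\pi/\epsilon}\;\phi(\epsilon,0).
$$

The left side is at most $C\epsilon^{-1/2}$, so dominated convergence proves Eq. (9). The aligned SPADE rule has $\alpha=0$ and $\beta=(1-\ell)^n\le e^{-n\ell}$, so it attains that value.

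### 2. Direct imaging and the offset sorter

For a source at $s$, direct imaging gives an $N(s,\sigma^2)$ outcome. The offset sorter gives a Poisson outcome of mean $(s-\theta)^2/4\sigma^2$ [4]. Let $Y$ be the outcome, standardized to have mean zero and variance one under the null. Under the alternative, its variance is uniformly bounded and its mean is $\epsilon z(s)$, where respectively

$$
z(s)=\frac s\sigma\qquad\text{or}\qquad z(s)=\frac{s(s-2\theta)}{2\sigma|\theta|}.
$$

All zeros $s_i$ of $z$ are interior and have $|z'(s_i)|=1/\sigma$. Put $\Phi=\sum_i\phi(0,s_i)$. Integrating first in $\epsilon$ gives

$$
\mu(u):=\int\mathbf 1\{\epsilon|z|\le u\}\,\phi\,d\epsilon\,ds\sim2\sigma\Phi\,u\log(1/u). \tag{E1}
$$

The part outside any fixed neighborhoods of the points $(0,s_i)$ is $O(u)$. With $u=\sqrt{\log n/n}$, Eq. (10) is the statement that the optimal error sum is asymptotic to $\mu(u)$.

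For the upper bound, reject when $|\bar Y|>(1+\eta)u$. Chernoff's bound gives $\alpha\le n^{-(1+\eta)^2/2+o(1)}=o(\mu(u))$. Where $\epsilon|z|>(1+2\eta)u$, Chebyshev's inequality bounds the miss probability by $C_\eta/(n\epsilon^2z^2)$. Since $\mu(x)\le Cx\log(1/u)$ for $x\ge u$, summing over dyadic shells shows that this region contributes $O(\mu(u)/\log n)$. The remaining region contributes at most $\mu((1+2\eta)u)$.

For the lower bound, write the one-photon likelihood ratio as $1+t$. For both receivers,

$$
t\ge-\epsilon,\qquad \mathbb E_0t=0,\qquad \mathbb E_0t^2=\epsilon^2(e^{z^2}-1).
$$

For $1<a\le2$ and $\epsilon<1$, Taylor's theorem gives

$$
\log\mathbb E_0(1+t)^a\le\frac{a(a-1)}{2(1-\epsilon)}\,\epsilon^2(e^{z^2}-1).
$$

Choose $a$ and the neighborhoods of the points $(0,s_i)$ so that the right side is at most $(a-1)\epsilon^2z^2/[2(1-\eta)]$ there.

Suppose $\alpha\le n^{-(1-\eta/2)/2}$. Within those neighborhoods, wherever $\epsilon|z|\le(1-\eta)u$, Hölder's inequality gives

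$$
(1-\beta)^a\le\alpha^{a-1}[\mathbb E_0(1+t)^a]^n\le n^{-(a-1)\eta/4}.
$$

Hence $\bar\beta\ge[1-\eta-o(1)]\mu(u)$. Any larger $\alpha$ already exceeds $\mu(u)$ for large $n$. Letting $\eta\to0$ proves Eq. (10).

### 3. An incoherent third source

Let $f(s)=\|(1-P)\psi_s\|^2$. Distinct Gaussian translates are linearly independent, so $f$ vanishes only at $\pm s_0$. The derivative $\psi'=\partial_s\psi_s|_{s_0}$ is orthogonal to $\psi_{s_0}$, has squared norm $1/4\sigma^2$, and satisfies $\langle\psi_{-s_0}|\psi'\rangle=-s_0r/2\sigma^2$. Hence

$$
\|(1-P)\psi'\|^2=\frac1{4\sigma^2}-\frac{s_0^2r^2}{4\sigma^4(1-r^2)}=\gamma>0,
$$

and $f(s)\sim\gamma(s\mp s_0)^2$ near its zeros.

We have $\ell=\epsilon f(s)$ and $Q=\epsilon^2q(s)$ with $q$ continuous. Also $q>0$, since $P|\psi_s\rangle\langle\psi_s|P$ has rank one and $\rho_0$ has rank two.

The eigenvalues of $\rho_0$ are $(1\pm r)/2$. At $s=\pm s_0$, the matrix $\Delta/\epsilon$ is off-diagonal in that eigenbasis, with entries of modulus $\sqrt{1-r^2}/2$. Equation (2) gives $q(\pm s_0)=q_0$.

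Put $v=L/n$, $\epsilon=\sqrt v\,y$ and $M=n\sqrt v$. For $1\le L=o(n)$, we have $M\to\infty$ and

$$
I_n(L)=\sqrt v\int_0^\infty dy\int ds\;\mathbf 1\{y^2q(s)\le1\}\,e^{-Myf(s)}\,\phi(\sqrt v\,y,s).
$$

After multiplication by $\sqrt M$, the inner integral tends to $\Phi_0\sqrt{\pi/\gamma y}\,\mathbf 1\{y^2q_0<1\}$ for almost every $y$. It is dominated by $Cy^{-1/2}$ on a bounded interval and vanishes beyond it. Thus

$$
I_n(L)\sim2\Phi_0\sqrt{\pi/\gamma}\,(L/q_0)^{1/4}\,n^{-3/4}.
$$

Taking $L=1$ gives the pole data, and taking $L=\frac34\log n$ gives Eq. (11).

### 4. A coherent third source

Now $\ell=\epsilon^2f(s)/(1+\|\chi\|^2)$, and $1+\|\chi\|^2=2+O(\epsilon)$.

We claim that $Q\asymp\epsilon^2$ uniformly on $W$. The upper bound follows from smoothness. For the lower bound, take a unit vector $e$ in the null support that is orthogonal to $P\chi$. Equation (1) gives

$$
(1+\|\chi\|^2)\,\langle e|\Delta|e\rangle\le-(\|P\chi\|^2-1)\,\langle e|\rho_0|e\rangle\le-c\epsilon ,
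$$

because $\|P\chi\|^2-1\ge2\epsilon\langle\psi_{s_0}|\psi_s\rangle$.

Set $y=\sqrt n\,\epsilon$. The cutoff in Eq. (5) lies between $y\le c\sqrt L$ and $y\le C\sqrt L$. In particular, $I_n(1)\asymp n^{-1/2}$, which gives the pole data $(1/2,1)$.

The integral $\int e^{-n\ell}\phi\,ds$ is bounded. By Laplace's method, it equals $[\Phi_0+o(1)]\sqrt{2\pi/\gamma}\,/y$ as $y\to\infty$ and $\epsilon\to0$. Integrating up to either cutoff gives

$$
I_n(L)\sim\Phi_0\sqrt{\frac{\pi}{2\gamma}}\;\frac{\log L}{\sqrt n}\qquad(L\to\infty,\ L=o(n)).
$$

Taking $L=\frac12\log n$ proves Eq. (12).
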